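\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\boxtheorem}{\hspace*{\fill}$\blacksquare$}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\match}{\mathit{m}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\glb}{\mathit{glb}}
\newcommand{\rlh}{\rightleftharpoons}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of coNP-Completeness for Certain Answers\\
with Matching Dependencies and Matching Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching dependencies clean a database by merging attribute values of similar
tuples, and the outcome may depend on the order of the merges. Bertossi, Kolahi
and Lakshmanan proved that deciding certain answers is coNP-complete in data
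complexity for a suitable schema, two interacting dependencies and a relational
algebra query. We give a simpler proof. As in theirs, the similarity relation
and the matching function are fixed and chosen for the reduction. The dirty
instance is just the list of literal occurrences of a 3CNF formula, and every
tuple changes at most once. Correctness rests on the fact that merging two of
the three occurrences in a clause leaves one behind. The same proof shows that
one unary relation and one self-interacting dependency suffice.
\end{abstract}

\section{Introduction}

Matching dependencies (MDs) are rules for data cleaning, proposed in
\cite{Fan08} and given a dynamic semantics in \cite{FanJLM09}. An MD requires
two tuples to agree on some attributes once they are similar on certain others.
Bertossi, Kolahi and Lakshmanan \cite{BKL} added \emph{matching functions},
which supply the common value, and defined the clean versions of a database as
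the results of a chase. The \emph{certain answer} to a query is the information
shared by its answers on all the clean versions.

The main complexity result of that paper \cite[Theorem~3]{BKL} says that, for
some schema, two interacting MDs and a relational algebra query, membership in
the certain answer is coNP-complete in the size of the instance. Its proof is a
reduction from 3SAT in two stages. One MD chooses a literal in each clause by
merging it with an auxiliary tuple. This makes the chosen literals visible to a
second MD, which produces the top value $\top$ if they contradict each other.

We retain from \cite{BKL} the use of 3SAT, and of $\top$ as the sign of a
contradiction. The difference is that \emph{a literal is chosen by merging the
other two literals of its clause}. Chosen literals are never modified, so any
contradiction between them remains an ordinary violation of the same MD. Neither
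auxiliary tuples nor a second stage are needed.

\begin{example} \em \label{ex:intro}
The instance $D_0$ below has one attribute and six tuples, shown as columns. It
lists the literals of $(x \lor y \lor z) \land (\lnot x \lor \lnot y \lor z)$
with their clause numbers. Two entries of clause $i$ may be merged into the value
$i$. Complementary entries of different clauses may be merged into $\top$.
Merged values are not merged again.
\begin{center}
\begin{tabular}{c|cccccc}
 & $t_1$ & $t_2$ & $t_3$ & $t_4$ & $t_5$ & $t_6$ \\ \hline
$D_0$ & $(1,x)$ & $(1,y)$ & $(1,z)$ & $(2,\lnot x)$ & $(2,\lnot y)$ & $(2,z)$ \\
$D$ & $(1,x)$ & $1$ & $1$ & $2$ & $(2,\lnot y)$ & $2$ \\
$D'$ & $\top$ & $1$ & $1$ & $\top$ & $2$ & $2$
\end{tabular}
\end{center}
Both $D$ and $D'$ are clean versions of $D_0$. Instance $D$ avoids $\top$, and
making its remaining literals $x$ and $\lnot y$ true satisfies the formula.
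\boxtheorem
\end{example}

This paper contributes the following:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~3]{BKL}, covering both membership
and hardness. The only complexity result it uses is the NP-completeness of 3SAT.
\item By the same argument, a coNP-complete case with one unary relation and a
single MD.
\end{itemize}
Section~\ref{sec:back} recalls the definitions. Section~\ref{sec:match}
describes the domain and its matching function, and Section~\ref{sec:query}
states the results. Section~\ref{sec:related} compares the construction with
earlier ones, and Section~\ref{sec:concl} concludes. The proofs are in the
appendix.

\section{Background} \label{sec:back}

We use the framework of \cite{BKL}. Each attribute domain has a reflexive and
symmetric \emph{similarity relation} $\approx$, and an idempotent, commutative
and associative \emph{matching function} $\match$. The order given by
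$a \preceq b \Leftrightarrow \match(a,b)=b$ is required to be a lattice with a
least element $\bot$. Equivalently, one specifies such a lattice and takes
$\match$ to be its least upper bound.

An instance is a finite set of tuples with identifiers, and $t^D[A]$ is the value
of tuple $t$ for attribute $A$ in instance $D$. Different tuples may hold equal
values. An MD has the form
\[
R_1[X_1] \approx R_2[X_2] \ \rightarrow \ R_1[A_1] \rlh R_2[A_2],
\]
where corresponding attributes share a domain. Two MDs \emph{interact} if an
attribute on the right-hand side of one appears on the left-hand side of the
other.

\begin{definition} \em
A \emph{step} of the MD above on $D$ takes an $R_1$-tuple $t_1$ and an
$R_2$-tuple $t_2$ with $t_1^D[X_1] \approx t_2^D[X_2]$ and
$t_1^D[A_1] \neq t_2^D[A_2]$, and overwrites these last two values with
$\match(t_1^D[A_1],t_2^D[A_2])$. For a set $\Sigma$ of MDs, a \emph{chase} is a
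sequence of steps of MDs in $\Sigma$. An instance is \emph{stable} if it admits
no such step. It is \emph{$(D_0,\Sigma)$-clean} if it is stable and is reached
from $D_0$ by a finite, possibly empty, chase. \boxtheorem
\end{definition}

Tuples are compared by $\preceq$ componentwise. For sets of tuples,
$X \sqsubseteq Y$ means that each tuple of $X$ is $\preceq$ some tuple of $Y$.
Query answers are \emph{reduced}, i.e., only their maximal tuples are kept, once
each. The \emph{certain answer} to a query $\Q$ is
\[
\Cert_{\Q}(D_0) \ = \ \glb_{\sqsubseteq}
\{\Q(D) \mid D \text{ is } (D_0,\Sigma)\text{-clean}\},
\]
where the greatest lower bound is taken among reduced sets. We identify a unary
answer tuple with its value.

An input to 3SAT is a list of clauses $C_1,\ldots,C_n$, each a set of exactly
three literals. Deciding whether some assignment makes a literal of every clause
true is NP-complete \cite[Theorem~3.1]{GJ79}.

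\section{A Matching Function on Literal Occurrences} \label{sec:match}

An \emph{occurrence} is a pair $(i,\ell)$, where $i$ is a positive integer and
$\ell$ is a literal over the variables $x_1,x_2,\ldots$. Integers and variable
indices are written in binary.

\begin{definition} \em \label{def:dom}
The domain $\Dom$ consists of all occurrences, all positive integers, and two
further values $\bot$ and $\top$.
\begin{itemize}
\item[(a)] Its order is generated by
$\bot \prec (i,\ell) \prec i \prec \top$, and $\match$ is the least upper bound.
\item[(b)] Every value is similar to itself. Two distinct values are similar iff
they are occurrences $(i,\ell)$ and $(j,\ell')$ such that $i=j$ or $\ell,\ell'$
are complementary. \boxtheorem
\end{itemize}
\end{definition}
This order is a tree with root $\top$, with $\bot$ added below the leaves. It is
a lattice: two incomparable values have their nearest common ancestor as least
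upper bound, and $\bot$ as greatest lower bound. Thus $\match$ is a matching
function. Both $\match$ and $\approx$ are computable in polynomial time, and
neither depends on an input formula.

\section{Complexity of Clean Query Answering} \label{sec:query}

Take unary relations $R(A)$ and $S(B)$ over $\Dom$, the query
$\Q = \sigma_{A=\top}(R)$, and the MDs
\[
\begin{array}{ll}
\varphi_1: & R[A] \approx R[A] \ \rightarrow \ R[A] \rlh R[A], \\
\varphi_2: & R[A] \approx S[B] \ \rightarrow \ R[A] \rlh S[B].
\end{array}
\]
They interact, since $A$ appears on both sides of each.

\begin{theorem} \em \label{thm:main}
For the two interacting MDs $\Sigma=\{\varphi_1,\varphi_2\}$ over $\Dom$, it is
coNP-complete to decide, given an instance $D_0$ and a tuple $a$, whether
$a \in \Cert_{\Q}(D_0)$. Hardness holds for the fixed tuple $a=\top$. The same
is true for $\Sigma=\{\varphi_1\}$ on the schema consisting of $R$ alone.
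\boxtheorem
\end{theorem}
The first assertion gives \cite[Theorem~3]{BKL}. The reduction is the one of
Example~\ref{ex:intro}: clauses $C_1,\ldots,C_n$ are mapped to the instance $D_0$
with
\begin{equation} \label{eq:red}
R = \{(i,\ell) \mid 1 \le i \le n,\ \ell \in C_i\}, \qquad S = \emptyset.
\end{equation}
Thus $\varphi_1$ does all the work, and $\varphi_2$ is included because the
original statement has two MDs.

The construction in \cite{BKL} has two features that its theorem does not
require: the query is a projection, and both MDs can fire on the hard instances.
Both are available here as well.

\begin{proposition} \em \label{prop:var}
(a) For either set $\Sigma$ in Theorem~\ref{thm:main}, deciding whether
$\top \in \Cert_{\pi_A(R)}(D_0)$ is coNP-complete.
(b) For $\Sigma=\{\varphi_1,\varphi_2\}$, reduction (\ref{eq:red}) stays correct
if, for every clause with a positive literal, the occurrence of one such literal
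is moved from $R$ to $S$. Both MDs are then initially applicable within each of
these clauses. \boxtheorem
\end{proposition}

\section{Relation to Earlier Reductions} \label{sec:related}

The simplest earlier proof we know is the one in the appendix of the arXiv
version of \cite{BKL}. The two hardness arguments use the following.
\begin{center}
\begin{tabular}{l|c|c}
 & \cite{BKL} & Reduction (\ref{eq:red}) \\ \hline
attributes holding data & 3 & 1 \\
domains, each with its $\approx$ and $\match$ & 3 & 1 \\
MDs that fire & 2 & 1 \\
auxiliary tuples per clause & 1 & 0 \\
a step can enable another step & yes & no
\end{tabular}
\end{center}
The last row accounts for the simplification. In \cite{BKL}, steps of the first
MD create the similarities on which the second acts, and the proof has to relate
the two stages. The length of a chase is bounded there by a separate, general
termination theorem \cite[Theorem~2]{BKL}. Here a step only takes two tuples out
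of play. This one observation bounds the chase and also gives the correctness of
the reduction.

The similarity graph on the values in (\ref{eq:red}) is classical. It is the
complement of the graph in Karp's reduction from satisfiability to clique
\cite{Karp72}. A complete chase picks a maximal matching in this graph, and it
avoids $\top$ exactly when the matching uses no edge between different clauses.
Deciding whether a graph has a maximal matching that avoids given edges is known
to be NP-complete, even for planar bipartite graphs of maximum degree three
\cite{CaselFKMS18,KobayashiKW21}. Our proof does not use those results.

Later work on the semantics of \cite{BKL} specifies clean instances by answer set
programs \cite{BahmaniBKL12} and finds further cases with a unique clean instance
\cite{BahmaniB16}. The intractability results in \cite{GardeziB11,BertossiG13}
concern a different semantics, which has no matching functions and minimizes the
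number of changed values.

\section{Conclusions} \label{sec:concl}

We have reproved the coNP-completeness theorem of \cite{BKL} with a chase in
which no tuple changes twice. For the similarity relation and matching function
of Definition~\ref{def:dom}, hardness does not depend on one merge triggering
another. It is enough that merges compete for the same tuples, and this already
happens with one MD on one attribute.

\appendix

\section{Proofs}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
The argument is the same for both sets $\Sigma$. Distinct values are similar only
if both are occurrences. Hence:
\begin{itemize}
\item[($*$)] A step takes two tuples holding distinct similar occurrences
$(i,\ell)$ and $(j,\ell')$. It overwrites both with $i$ if $i=j$, and with $\top$
otherwise. Neither tuple takes part in a later step.
\end{itemize}

\emph{Membership.}
By ($*$), a chase on $N$ tuples has at most $N/2$ steps, so clean instances
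exist. Every $\Q(D)$ is $\emptyset$ or $\{\top\}$, and
$\emptyset \sqsubseteq \{\top\}$. So $\Cert_{\Q}(D_0)$ is $\{\top\}$ if $R$
contains $\top$ in every clean instance, and is $\emptyset$ otherwise. Thus
$a \notin \Cert_{\Q}(D_0)$ iff $a \neq \top$ or some chase ends in a stable
instance with no $\top$ in $R$. Such a chase can be guessed and checked in
polynomial time.

\smallskip
\emph{Hardness.}
Given a 3SAT input $C_1,\ldots,C_n$, build $D_0$ in polynomial time as in
(\ref{eq:red}). It suffices to show that the clauses are satisfiable iff some
clean instance avoids $\top$.

Given a satisfying assignment, choose a true literal $\ell_i$ in each $C_i$, and
apply $\varphi_1$ to the other two occurrences of that clause. No $\top$ is
produced. The remaining occurrences $(i,\ell_i)$ have different clause numbers,
and no two of their literals are complementary, because all are true. So the
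resulting instance is stable, and hence clean.

Conversely, let $D$ be a clean instance that avoids $\top$. By ($*$), every step
leading to $D$ consumed two occurrences of one clause. Each clause $C_i$ started
with three, so some occurrence $(i,\ell_i)$ with $\ell_i \in C_i$ remains in $D$.
Since $D$ is stable, no two of the literals $\ell_i$ are complementary. Making
them all true satisfies every clause.
\boxtheorem

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:var}:}
(a) Since $\top$ is the greatest value, a set $X$ of unary tuples contains $\top$
iff $\{\top\} \sqsubseteq X$. So a greatest lower bound of such sets contains
$\top$ iff all of them do. Hence $\top \in \Cert_{\pi_A(R)}(D_0)$ iff $R$
contains $\top$ in every clean instance, i.e., iff $\top \in \Cert_{\Q}(D_0)$.

(b) The occurrences moved to $S$ have positive literals and different clause
numbers, so no two of them are similar. Every pair of distinct similar
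occurrences therefore has a member in $R$, and is subject to $\varphi_1$ or
$\varphi_2$. So the same pairs of tuples can be merged as before, with the same
results, and every step that produces $\top$ writes it into $R$. Finally, in a
clause with a moved occurrence, $\varphi_1$ applies to the two $R$-tuples, and
$\varphi_2$ applies to either of them together with the $S$-tuple.
\boxtheorem

\end{document}
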